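\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Act}{\textsc{Act}}
\newcommand{\Sign}{\textsc{Sign}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\title{Exponential Last-iterate Convergence of Population Play in Regularized Monotone Graphon Mean Field Games\\ with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a graphon mean field game (GMFG) with bandit feedback, each agent learns from its own trajectories, and the known last-iterate rates are polynomial in the number $T$ of episodes. We show that the play of the population can converge exponentially fast. We study entropy-regularized games with monotone Lipschitz costs and population-independent transitions. We measure the law of each agent's play in episode $T$, averaged over its private history and including all exploration. In tabular and linear GMFGs whose features are covered by the uniform policy, agents that neither communicate nor observe the aggregate reach error $Ce^{-\kappa T}$. In the tabular case with finitely many types and $N$ agents per type, the empirical play is within $\widetilde O(N^{-1/2})$ of equilibrium after $O(\log N)$ episodes. These constants are exponentially large in the inverse regularization $1/\lambda$. When a target accuracy $\varepsilon$ is given, a second algorithm for tabular games needs $O(\log^3(1/\varepsilon))$ episodes, with a constant polynomial in the problem parameters, which include the inverse of a visitation probability. Finally, we prove that no algorithm is faster than exponential in the worst case, and that exponential dependence on $1/\lambda$ is unavoidable for an exponential rate that holds at all times.
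\end{abstract}

\section{Introduction}

Mean field games describe large populations in which no single agent matters \citep{huang2006,lasry2007}. Graphon mean field games (GMFGs) add a network, so that different agents respond to different parts of the population \citep{parise2019,caines2021}. An equilibrium of such a game is a more credible prediction if the agents can reach it from their own experience, and if what they actually play converges, rather than only its time average.

For entropy-regularized monotone GMFGs, \citet{zhang2023} proved that averaged mirror descent iterates converge. \citet{dong2024} asked how fast the last iterate can converge under bandit feedback. They reported the rates $O(T^{-1/4})$ for tabular games and $O(T^{-1/5})$ for linear games. With a known model, regularized mirror descent converges exponentially fast in monotone mean field games \citep{isobe2025}.

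The gap between these regimes looks statistical, since $T$ episodes reveal an agent's costs only up to an error of order $T^{-1/2}$. But the agents' errors are independent, and the aggregate averages them out. What remains in the population is their bias, which is subject to no such limit. This suggests the following question.
\begin{center}
\textit{Can a population with only bandit feedback approach equilibrium exponentially fast?}
\end{center}

We show that it can, for games with monotone Lipschitz costs, population-independent transitions and regularization $\lambda>0$. The results concern the \emph{law of play}, meaning the distribution of the states and actions that an agent visits in a given episode. This law determines the aggregates, the expected costs and the equilibrium condition.
\begin{itemize}
\item In tabular and linear GMFGs whose features are covered by the uniform policy, the law of play converges at rate $Ce^{-\kappa T}$ (Theorem \ref{thm:main}). The graphon is arbitrary. Agents have no simulator, do not communicate and do not see the aggregate. With step size $t^{-\gamma}$, $0<\gamma<1$, the rate is $\exp(-\Omega(T^{1-\gamma}))$, and the agents' history-dependent policies also converge, at rate $O(T^{-\gamma})$ in expectation.
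\item The effect persists in finite populations. With finitely many states and types, $N$ agents per type come within $\widetilde O(N^{-1/2})$ of equilibrium after $O(\log N)$ episodes and stay there (Theorem \ref{thm:finite}).
\item The constants above are very large. In tabular games with a prescribed accuracy $\varepsilon$, $\mathrm{poly}\cdot\log^3(1/\varepsilon)$ episodes suffice (Theorem \ref{thm:poly}). The polynomial involves the size of the game, its Lipschitz constant, $1/\lambda$ and the inverse of a visitation probability.
\item No algorithm beats $e^{-O(\lambda^2T)}$ in the worst case. Moreover, one algorithm cannot achieve the polynomial guarantee for all $\varepsilon$ at once: its time constant must be $e^{\Omega(1/\lambda)}$ (Theorem \ref{thm:lower}).
\end{itemize}

Our agents draw samples from the regularized best response without ever estimating it accurately. Two obstacles separate this from sampling with a simulator. First, exploration is part of the play. It must continue at a constant rate, yet leave no trace in the limiting distribution. Second, the data were generated by earlier states of the population, so the sampler sits in a delayed feedback loop.

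\section{Related Works}

\paragraph{Monotone (graphon) mean field games}
Continuous-time fictitious play and mirror descent were analyzed by \citet{perrin2020} and \citet{perolat2022}. In discrete time, \citet{isobe2025} obtain a geometric rate under regularization. \citet{guillou2026} obtain one for Mirror-Prox under strong monotonicity and a support condition. Both use the exact model. With sampled feedback, the guarantees that we know of are polynomial \citep{zhang2023,dong2024,hu2024}. Our Lyapunov function is the regularized exploitability, which \citet{hofbauer2007} used for perturbed best-response dynamics in continuous time.

\paragraph{Independent learning with bandit feedback}
\citet{yardim2023,yardim2025} give polynomial rates for independent learners in stationary and static mean field games. \citet{fiegel2025} prove polynomial lower bounds for uncoupled last-iterate convergence in two-player zero-sum games. These works, like \citet{dong2024}, measure the random policy that an agent holds given its history. Our exponential rate concerns its average over histories.

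\paragraph{Exact sampling}
Turning coins of unknown bias into exact samples is the Bernoulli factory problem \citep{keane1994,nacu2005}. Our routine \Act{} is the basic exponential Bernoulli race of \citet{dughmi2017}. We pass from one step of the horizon to the next by thermodynamic integration \citep{gelman1998}. Our second algorithm uses randomly truncated series, as in \citet{rhee2015}. It expands the soft maximum around a rough estimate, as the planning algorithm of \citet{grill2019} does. These methods assume free access to samples from fixed distributions, which our agents do not have.

\section{Preliminary}

Agents carry labels $\alpha$ in a probability space $(\mathcal I,\nu)$. The state space $\mathcal S$ is standard Borel, there are $A$ actions, and the horizon is $H$. An agent with label $\alpha$ starts from $\mu_1^\alpha$, moves according to $P_h^\alpha(\cdot\mid s,a)$ and has mean cost $c_h^\alpha(s,a,z_h^\alpha)\in[0,1]$. Its aggregate is
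\[
z_h^\alpha=\int_{\mathcal I}W_h(\alpha,\beta)\,\mu_h^\beta\,d\nu(\beta),
\]
where $W_h$ takes values in $[0,1]$ and $\mu_h^\beta$ is the state distribution of label $\beta$. All objects are measurable in the label, which we omit when it is fixed.

A Markov policy $\pi$ has a trajectory law $\PP^\pi$ and an \emph{occupancy} $\rho^\pi=(\rho^\pi_h)_{h\le H}$, where $\rho_h^\pi$ is the law of $(s_h,a_h)$. Occupancies form a convex set, and every history-dependent rule has the occupancy of some Markov policy. A \emph{profile} $\rho=(\rho^\alpha)_\alpha$ of occupancies determines cost functions $c^\alpha(\rho)$ of $(h,s,a)$. We write
\[
\langle c,\rho\rangle=\sum_h\int c_h\,d\rho_h,\qquad \|\rho\|=\max_h\|\rho_h\|_1,\qquad \|c\|_*=\sum_h\|c_h\|_\infty .
\]

For a bounded cost function $c$, the regularized cost is $f_c(\rho^\pi)=\langle c,\rho^\pi\rangle+\lambda\EE_\pi\sum_h\log(A\pi_h(a_h\mid s_h))$. It is convex in the occupancy, by joint convexity of relative entropy. The factor $A$ only adds a constant. The minimizer $b(c)=\rho^{\pi^c}$ is given by $V_{H+1}=0$ and
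\begin{equation}\label{eq:bellman}
Q_h=c_h+P_hV_{h+1},\quad V_h(s)=-\lambda\log\frac1A\sum_ae^{-Q_h(s,a)/\lambda},\quad \pi_h^c(a\mid s)=\frac1Ae^{(V_h(s)-Q_h(s,a))/\lambda}.
\end{equation}
We set $g_c(\rho)=f_c(\rho)-f_c(b(c))$.

\begin{defn}[Nash equilibrium]
A profile $\rho^*$ is an equilibrium if $\rho^{*,\alpha}=b^\alpha(c^\alpha(\rho^*))$ for every $\alpha$. We denote its policies, state distributions and costs by $\pi^*$, $\mu^*$ and $c^*$.
\end{defn}

\begin{asmp}[Lipschitz costs]\label{a:lip}
$|c_h^\alpha(s,a,z)-c_h^\alpha(s,a,z')|\le L\|z-z'\|_1$.
\end{asmp}

\begin{asmp}[Weakly monotone costs]\label{a:mon}
$\int\langle c^\alpha(\rho)-c^\alpha(\tilde\rho),\rho^\alpha-\tilde\rho^\alpha\rangle\,d\nu(\alpha)\ge0$ for all profiles $\rho,\tilde\rho$.
\end{asmp}

Under these assumptions the equilibrium exists and is unique (Lemma \ref{lem:eq}). We put $K=\max\{1,HL/\lambda\}$.

\begin{rem}
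The model of \citet{dong2024} also lets transitions depend on the aggregate. We exclude this, as \citet{isobe2025} do, because monotone costs then fail to give uniqueness. For example, take $W\equiv1$, $H=3$ and $s_2=a_1\in\{0,1\}$. From $s_2$, let the agent move with probability $z_2(\{1-s_2\})$ to a state of cost $1$, and let all other costs vanish. The equilibrium probability $x$ of action $1$ solves $x=1/(1+e^{(1-2x)/\lambda})$, which has three solutions when $\lambda<1/2$.
\end{rem}

\begin{defn}[Linear GMFG]
A GMFG is linear with coverage $\sigma>0$ if each agent knows features $\phi_h(s,a)$ with $\|\phi_h\|_2\le1$ such that
\[
c_h(s,a,z)=\phi_h(s,a)^\top\theta_h(z),\qquad P_h(\cdot\mid s,a)=\phi_h(s,a)^\top\psi_h(\cdot)
\]
for unknown $\theta_h,\psi_h$, and $\EE[\phi_h\phi_h^\top]\succeq\sigma I$ at each step under the uniform policy. The objects $\phi_h,\theta_h,\psi_h$ may depend on the label.
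\end{defn}
A tabular game is linear with one-hot features on its reachable state-action pairs.

\paragraph{Bandit feedback}
The game is repeated in episodes $t=1,2,\dots$. An agent sees its own states and, at each visited pair, a cost in $[0,1]$ with the mean above. Given the trajectories and the past, these observations are independent. After randomized rounding we may assume that they are bits. The agent observes nothing else, and all its randomness is private.

The \emph{law of play} $\rho_t^\alpha$ is the occupancy of label $\alpha$ in episode $t$, averaged over all of the agent's randomness. We write $\pi_t^\alpha$ for the corresponding Markov policy. In a continuum of independent agents, the aggregates are computed from these laws \citep{sun2006}. So the mean costs in episode $t$ are the deterministic functions $c^\alpha(\rho_t)$. We take this as the definition of the mean field dynamics. Theorem \ref{thm:finite} treats finite populations directly.

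\section{Algorithm}

Both algorithms make the law of play follow a damped best response,
\begin{equation}\label{eq:template}
\rho_{t+1}=(1-\eta_t)\rho_t+\eta_ty_t,\qquad y_t^\alpha\approx b^\alpha(c^\alpha(\rho_t)).
\end{equation}
The task is to make the error in $y_t$ exponentially small while the agents keep exploring.

\paragraph{Linear GMFG with bandit feedback}
Some episodes, called \emph{probes}, will turn out to have been played uniformly at random. A \emph{stream} is a list of past probes, most recent first. Set
\[
B=\sqrt{2/\sigma},\qquad m=\lceil 8H/\sigma^2\rceil,\qquad R_{H+1}=0,\qquad R_h=B(1+R_{h+1}).
\]
The following two routines call each other. Within one top-level call they read a single stream and use each probe at most once. If the stream runs out, the top-level call returns a uniform action.

\medskip\noindent
$\Act(h,s,u)$, for $u\in[0,1]$, aims to draw $a$ with probability proportional to $e^{-uQ_h(s,a)/\lambda}$.
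\begin{enumerate}
\item Draw a uniform action $a$ and $n\sim\mathrm{Poisson}(2R_h/\lambda)$.
\item Run $n$ tests. Each test calls $Y=\Sign(h,s,a)$ and fails with probability $u(1+Y)/2$.
\item If no test fails, return $a$. Otherwise go back to step 1.
\end{enumerate}
$\Sign(h,s,a)$ aims to return a value in $\{-1,0,1\}$ with mean $Q_h(s,a)/R_h$.
\begin{enumerate}
\item Read a group of $m$ probes. Let $\phi_i$, $X_i$ and $s_i'$ be their features, cost bits and next states at step $h$. Repeat with new groups until $\hat\Lambda=\frac1m\sum_i\phi_i\phi_i^\top\succeq\frac\sigma2I$.
\item Put $\omega_i=\frac1m\phi_h(s,a)^\top\hat\Lambda^{-1}\phi_i$. Select $i$ with probability $|\omega_i|/B$. If no index is selected, return $0$.
\item With probability $1/(1+R_{h+1})$, return $\mathrm{sgn}(\omega_i)X_i$. Otherwise draw $u$ uniformly from $[0,1]$, let $a'=\Act(h+1,s_i',u)$, and return $\mathrm{sgn}(\omega_i)\,\Sign(h+1,s_i',a')$.
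\end{enumerate}

\begin{algorithm}[h]
\KwIn{Step sizes $\eta_t\in(0,1]$ with $\eta_0=1$, regularization $\lambda$, coverage $\sigma$}
\For{$t=1,2,\dots$}{
Draw $J\in\{0,\dots,t-1\}$ with $\PP(J=j)=w_{t,j}:=\eta_j\prod_{i=j+1}^{t-1}(1-\eta_i)$\;
\For{$h=1,\dots,H$}{
Play $\Act(h,s_h,1)$, using the stream of probes with index $i\le J$, $i\equiv h \pmod H$\;
}
Record episode $t$ as a probe if the first Poisson draw of each of these $H$ calls was $0$\;
}
\caption{Sampled best response, run independently by each agent}\label{alg}
\end{algorithm}

The algorithm has no separate exploration step. When its Poisson draw is zero, \Act{} accepts a uniform action without reading any data. Every episode is therefore a probe with probability $p_0=\exp(-2\sum_hR_h/\lambda)$. These probes are part of the best response that is being sampled, so they add no bias.

\paragraph{Tabular GMFG with a target accuracy}
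Let $|\mathcal S|=S$. Suppose that, for every label, each deterministic Markov policy visits each $(h,s)$ with probability either $0$ or at least $p$. Such a $p>0$ exists whenever there are finitely many labels, and $p=1$ for deterministic dynamics and initial states. Put
\[
\eta=1/(8K^2),\qquad q=1/(8H),\qquad r=1/(32SH^3).
\]
The tolerance $\zeta$, the confidence parameter $\ell$ and all lengths are fixed in Appendix \ref{app:poly}, and are the same for all agents. There are three stages.

\emph{Cover.} The agent first observes initial states for $\lceil\ell/p\rceil$ episodes. Then, for $h=1,\dots,H$, each state $s$ found at step $h$ and each action $a$, it runs a deterministic policy $d^{h,s,a}$ for $\lceil\ell/p\rceil$ episodes to find states at step $h+1$. This policy agrees before step $h$ with the policy that found $s$, and plays $a$ from then on. The stage is padded to a fixed length.

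\emph{Pilot.} Episodes are grouped in blocks. In each episode the agent plays a uniformly chosen $d^{h,s,a}$ with probability $\zeta/4$. Otherwise it plays a stored policy, initially uniform. After each block it solves \eqref{eq:bellman} in that block's empirical model, obtaining $(\hat Q,\hat V,\hat\pi)$. With probability $\eta$ it stores $\hat\pi$. The solution from the last block is its \emph{pilot}, which is never changed again.

\emph{Correction.} Write $d\sim\hat\pi$ for a deterministic policy whose actions are drawn independently from the pilot. The agent stores a policy $\bar d$, initially $\bar d\sim\hat\pi$. Each block consists of $M$ batches of equal length, and each batch has its own deterministic policy. In each episode the agent plays either $\bar d$ or the batch policy, with equal probability. Only episodes of the second kind are used as data.

For $F(x)=\sum_{j\ge1}F_jx^j$ and an estimator $X$, define the estimator $F[X]$ as follows. Draw $j\ge1$ with probability $(1-q)q^{j-1}$, take $j$ independent copies of $X$, and return $F_jX_1\cdots X_j/((1-q)q^{j-1})$. We use $\mathsf E(x)=e^x-1$ and $\mathsf L(x)=\log(1+x)$. Set $\hat v(\cdot,H+1,\cdot)=0$ and define recursively:
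\begin{itemize}
\item $\hat u(d,h,s)$ uses a batch of its own, with policy $d$. It averages $(\hat Q_h(s,d_h(s))-X-\hat V_{h+1}(s'))/\lambda$ over the cost bits $X$ and next states $s'$ of the first $n$ visits to $(h,s)$. It clips the average to $[-r,r]$. It then adds $\hat v(d,h+1,s')$, where $s'$ comes from visit $n+1$.
\item $\hat v(d,h,s)=\mathsf L[Y]$. A copy of $Y$ draws a policy $d'$ that agrees with $d$ before step $h$ and is redrawn from $\hat\pi$ from step $h$ on. It returns $\mathsf E[\hat u(d',h,s)]$.
\end{itemize}
In each block the agent draws $d\sim\hat\pi$ and computes
\begin{equation}\label{eq:Z}
Z=\mathsf E\Big[\sum_{(h,s)\text{ reachable under }d}\big(\hat u(d,h,s)-\hat v(d,h,s)\big)\Big].
\end{equation}
Its candidate is $d$ with probability $\frac12+2Z$, and a fresh draw from $\hat\pi$ otherwise. With probability $\eta$ the candidate replaces $\bar d$.

All degrees $j$ and all policies are drawn at the start of the block, with a term in \eqref{eq:Z} for every $(h,s)$. This is possible because the data affect only the states at which later calls are evaluated. A term is set to zero if the batch of its $\hat u(d,h,s)$ never visits $(h,s)$. Spare batches get fresh draws from $\hat\pi$. If more than $M$ batches are needed, all batches get fresh draws and $Z=0$. We also set $Z=0$ if a retained term lacks visits.

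\section{Convergence analysis}

\paragraph{Convergence metric}
We use the divergence of \citet{zhang2023} and \citet{dong2024}, the regularized exploitability, and a distance that is uniform over labels:
\begin{gather*}
D(\pi)=\int\sum_{h}\EE_{s\sim\mu_h^{*,\alpha}}\KL\big(\pi_h^{*,\alpha}(\cdot\mid s)\,\|\,\pi_h^\alpha(\cdot\mid s)\big)\,d\nu(\alpha),\\
G(\rho)=\int g_{c^\alpha(\rho)}(\rho^\alpha)\,d\nu(\alpha),\qquad \Delta(\rho)=\sup_\alpha\|\rho^\alpha-\rho^{*,\alpha}\|.
\end{gather*}
We also let $\bar\pi_t^\alpha$ be the random Markov policy whose occupancy is that of episode $t$ \emph{conditional on the agent's past}.

\paragraph{Linear GMFG with bandit feedback}
Our main result is an exponential rate.

\begin{thm}\label{thm:main}
Consider a linear GMFG with coverage $\sigma$ that satisfies Assumptions \ref{a:lip} and \ref{a:mon}. There is $\bar\eta>0$, depending only on $(H,A,L,\lambda,\sigma)$, such that if $\eta_t\le\bar\eta$ for all $t\ge t_0$, then Algorithm \ref{alg} satisfies
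\[
D(\pi_T)+G(\rho_T)+\Delta(\rho_T)^2\le C\exp\Big(-\frac14\sum_{t=1}^{T-1}\eta_t\Big)\qquad\text{for all }T\ge1 .
\]
Here $C$ depends only on the same parameters and $t_0$. In particular:
\begin{enumerate}
\item[(a)] With $\eta_t=\bar\eta$ for $t\ge1$, the error is $O(e^{-\bar\eta T/4})$.
\item[(b)] With $\eta_t=t^{-\gamma}$, $0<\gamma<1$, the error is $\exp(-\Omega(T^{1-\gamma}))$, and in addition $\EE D(\bar\pi_T)=O(T^{-\gamma})$.
\end{enumerate}
\end{thm}

If the costs were constant and the streams infinite, \Act{} would sample the best response exactly. The age of the oldest probe that it reads has an exponential tail. So the error $e_t$ of the sampled response is controlled by the recent motion of the population:
\[
e_t\lesssim e^{-\kappa t}+\sum_{i<t}e^{-\kappa(t-i)}\eta_i\big(e_i+\sqrt{G(\rho_i)}\big).
\]
Monotonicity gives $G(\rho_{t+1})\le(1-\eta_t/2)G(\rho_t)+O(\eta_te_t^2)$. Neither inequality contains a variance term, and together they force exponential decay.

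The constants do not depend on the state space or the graphon. They are nevertheless very large: $1/p_0$ alone is exponential in $1/\lambda$ and doubly exponential in $H$.

\paragraph{Finite populations}
Let $\mathcal I$ and $\mathcal S$ be finite, and let $N$ agents carry each label. Let $\hat\rho_t^\alpha$ be their empirical state-action distribution in episode $t$. The aggregates are now computed from $\hat\rho_t$.

\begin{thm}\label{thm:finite}
Under the assumptions of Theorem \ref{thm:main}, let every agent run Algorithm \ref{alg} with step size $\bar\eta$. With probability at least $1-\delta$, simultaneously for all $T\ge1$,
\[
\Delta(\hat\rho_T)\le Ce^{-\bar\eta T/8}+C\,\frac{\log(2NT/\delta)}{\sqrt N},
\]
where $C$ does not depend on $N$, $T$ or $\delta$.
\end{thm}

Fluctuations of order $N^{-1/2}$ occur even when the agents know $\pi^*$ and play it independently. The population reaches this level, up to a logarithm, after $O(\log N)$ episodes. The difficulty in the proof is that the costs are now random and couple the agents. We use a law of large numbers that is uniform over all cost sequences.

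\paragraph{Tabular GMFG with a target accuracy}
If the accuracy is fixed in advance, all constants can be made polynomial.

\begin{thm}\label{thm:poly}
Consider a tabular GMFG that satisfies Assumptions \ref{a:lip} and \ref{a:mon}, with $\lambda\le1$ and visitation parameter $p$. For each $\varepsilon\in(0,1/2)$, the three-stage algorithm can be tuned from $(\varepsilon,S,A,H,L,\lambda,p)$ so that
\[
D(\pi_T)+G(\rho_T)+\Delta(\rho_T)\le\varepsilon\qquad\text{for all }T\ge\mathrm{poly}(S,A,H,L,1/\lambda,1/p)\cdot\log^3(1/\varepsilon).
\]
The number of arithmetic operations per episode is polynomial in the same parameters and $\log(1/\varepsilon)$.
\end{thm}

The pilot needs only inverse-polynomial accuracy, independent of $\varepsilon$. The quantity $1+Z$ is a bounded and almost unbiased estimate of the likelihood ratio between the best response and the pilot. Hence the candidate has mean occupancy close to $2b(c)-\rho^{\hat\pi}$. Each batch policy has mean occupancy $\rho^{\hat\pi}$, so the pilot cancels in the equal mixture of the two.

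\paragraph{Lower bounds}
Let $\mathcal G$ be the following class of games. There are two labels of equal mass, $W\equiv1$ and $H=A=2$. Label $i$ has a fixed initial state, and action $a\in\{0,1\}$ takes it to the state $(i,a)$. The costs are Bernoulli and satisfy Assumptions \ref{a:lip} and \ref{a:mon} with $L=1$. Theorems \ref{thm:main} and \ref{thm:poly} apply to $\mathcal G$ with $\sigma=1/4$ and $p=1$.

\begin{thm}\label{thm:lower}
Let $\lambda\le1/4$. Consider any learning rule with bandit feedback, which may depend on $\lambda$ and on the label.
\begin{enumerate}
\item[(a)] For each $T$, some game in $\mathcal G$ has $D(\pi_T)\ge\exp(-57-2500\lambda^2T)$.
\item[(b)] Let $k,\tau\ge1$. If $D(\pi_t)\le\exp(-(t/\tau)^{1/k})$ for all $t\ge\tau$ and all games in $\mathcal G$, then $\tau\ge c_ke^{c_k/\lambda}$, where $c_k>0$ depends only on $k$.
\end{enumerate}
\end{thm}

Part (b) with $k=1$ shows that Theorem \ref{thm:main}(a) cannot have polynomial constants. With $k=3$, it shows that Theorem \ref{thm:poly} must use its knowledge of $\varepsilon$. The idea is that fast convergence forces an agent to forget tiny early changes in its costs. By polynomial extrapolation, it must then also forget an early period in which an action looked very bad. Doing so requires trying that action far more often than the equilibrium allows.

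\section{Conclusion}

In regularized monotone GMFGs with Lipschitz costs, population-independent transitions and covered linear features, bandit feedback is compatible with exponential last-iterate convergence of the law of play. For tabular games, polynomial constants are possible at a prescribed accuracy, but not at all accuracies at once. Regularization is essential for the rate at all times: for $\lambda=0$, summable errors on every two-armed bandit would give bounded regret, contrary to \citet{lai1985}. We have not determined the optimal dependence on $H$ in Theorem \ref{thm:main}, or the optimal power of $\log(1/\varepsilon)$ in Theorem \ref{thm:poly}, which lies between one and three.

\appendix

\section{Auxiliary lemmas for damped best responses}

Assumption \ref{a:lip} gives
\begin{equation}\label{eq:lip}
\sup_\alpha\|c^\alpha(\rho)-c^\alpha(\tilde\rho)\|_*\le HL\int\|\rho^\beta-\tilde\rho^\beta\|\,d\nu(\beta).
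\end{equation}

\begin{lem}\label{lem:gap}
For bounded cost functions $c,c'$:
\begin{enumerate}
\item[(i)] $g_c(\rho^\pi)=\lambda\KL(\PP^\pi\|\PP^{\pi^c})\ge\frac\lambda2\|\rho^\pi-b(c)\|^2$;
\item[(ii)] $\|b(c)-b(c')\|\le\|c-c'\|_*/\lambda$;
\item[(iii)] $g_{c'}(\rho)\le g_c(\rho)+\langle c'-c,\rho-b(c)\rangle+\|c'-c\|_*^2/(2\lambda)$.
\end{enumerate}
\end{lem}
\begin{proof}
By \eqref{eq:bellman}, $c_h+\lambda\log(A\pi_h^c)=V_h-P_hV_{h+1}$. Summing under $\PP^\pi$ gives $f_c(\rho^\pi)=\EE V_1(s_1)+\lambda\KL(\PP^\pi\|\PP^{\pi^c})$. Pinsker's inequality then gives (i). By (i),
\[
\lambda\|b(c)-b(c')\|^2\le g_c(b(c'))+g_{c'}(b(c))=\langle c-c',b(c')-b(c)\rangle,
\]
which proves (ii). Finally, (i) implies
\[
\min f_{c'}\ge f_c(b(c))+\langle c'-c,b(c)\rangle+\min_{x\ge0}\big(\tfrac\lambda2x^2-x\|c'-c\|_*\big).
\]
Subtracting this from $f_{c'}(\rho)=f_c(\rho)+\langle c'-c,\rho\rangle$ gives (iii).
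\end{proof}

\begin{lem}\label{lem:descent}
Let $\rho,y$ be profiles, $0<\eta\le1/(8K^2)$ and $\rho'=(1-\eta)\rho+\eta y$. With $E=\int g_{c^\alpha(\rho)}(y^\alpha)\,d\nu$,
\[
G(\rho')\le(1-\eta/2)G(\rho)+8K^2\eta E .
\]
\end{lem}
\begin{proof}
Write $G=G(\rho)$, $c=c(\rho)$, $c'=c(\rho')$ and $b=b(c)$. By Lemma \ref{lem:gap}(i), $\int\|\rho-b\|\le\sqrt{2G/\lambda}$ and $\int\|y-b\|\le\sqrt{2E/\lambda}$. So \eqref{eq:lip} gives $\sup_\alpha\|c'-c\|_*\le\eta K\sqrt{2\lambda}\,(\sqrt G+\sqrt E)$. Since
\[
\rho'-b=-\tfrac{1-\eta}{\eta}(\rho'-\rho)+(y-b),
\]
monotonicity gives $\int\langle c'-c,\rho'-b\rangle\le\int\langle c'-c,y-b\rangle$. By Lemma \ref{lem:gap}(iii) and convexity of $g_c$,
\[
G(\rho')\le(1-\eta)G+\eta E+2K\eta(\sqrt G+\sqrt E)\sqrt E+K^2\eta^2(\sqrt G+\sqrt E)^2 .
\]
The last term is at most $\eta(G+E)/4$, and $2K\sqrt{GE}\le G/4+4K^2E$. The claim follows because $\frac54+2K+4K^2\le8K^2$.
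\end{proof}

\begin{lem}\label{lem:eq}
There is a unique equilibrium. Every profile $\rho$, with policies $\pi$, satisfies
\[
\lambda\int\KL(\PP^{\pi^\alpha}\|\PP^{\pi^{*,\alpha}})\,d\nu\le G(\rho),\qquad \Delta(b(c(\rho)))\le K\sqrt{2G(\rho)/\lambda}.
\]
\end{lem}
\begin{proof}
Run \eqref{eq:template} with exact best responses and $\eta=1/(8K^2)$. By Lemma \ref{lem:descent}, $G(\rho_t)$ decays geometrically. By \eqref{eq:lip}, the costs $c(\rho_t)$ then converge uniformly to some $c^*$. Hence $\rho_t\to\rho^*:=b(c^*)$ uniformly, and $c(\rho^*)=c^*$. For any $\rho$, monotonicity gives
\[
G(\rho)\ge\int\big(f_{c(\rho)}(\rho)-f_{c(\rho)}(\rho^*)\big)\ge\int g_{c^*}(\rho).
\]
Both bounds now follow from Lemma \ref{lem:gap} and \eqref{eq:lip}. The second bound gives uniqueness.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

In this section $C$ and $\kappa$ denote positive constants that depend only on $(H,A,L,\lambda,\sigma)$, unless stated otherwise. We first study one agent facing an arbitrary deterministic sequence $\tilde c_1,\tilde c_2,\dots$ of mean costs in $[0,1]$. We generate each cost bit by comparing its mean with an independent uniform variable.

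Let $O_t$ be the record of episode $t$ if it is a probe, and a blank otherwise. Whether an episode is a probe, and what happens in it if so, depends only on randomness drawn in that episode. Thus the $O_t$ are independent, and each probe is an episode of the uniform policy.

Let $\tilde\pi_{j,h}(\cdot\mid s)$ be the law of the top-level call $\Act(h,s,1)$ when $J=j$. The $H$ streams are disjoint. Given $J=j$, the stream and the random draws used at step $h$ are therefore independent of the trajectory up to $s_h$. So the episode has the law of the Markov policy $\tilde\pi_j$. With $y_j=\rho^{\tilde\pi_j}$, we get
\begin{equation}\label{eq:mix}
\rho_t=\sum_{j<t}w_{t,j}y_j,\qquad \rho_{t+1}=(1-\eta_t)\rho_t+\eta_ty_t .
\end{equation}
Whatever the data, \Act{} returns each action with probability at least $\underline\pi=p_0/A$.

\begin{lem}\label{lem:exact}
Suppose the stream is infinite and its probes have a common mean cost $c$ that is linear in the features. Then $\Sign(h,s,a)$ has mean $Q_h(s,a)/R_h$, and $\Act(h,s,u)$ has law $\pi^u_h(a\mid s)\propto e^{-uQ_h(s,a)/\lambda}$.
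\end{lem}
\begin{proof}
The routines terminate almost surely, by the proof of Lemma \ref{lem:memory} below. Each call reads up to a stopping time, so the next call sees a fresh stream. We use backward induction on $h$.

In an accepted group, $\sum_i\omega_i\phi_i=\phi_h(s,a)$ and
\[
\Big(\sum_i|\omega_i|\Big)^2\le m\sum_i\omega_i^2=\phi_h(s,a)^\top\hat\Lambda^{-1}\phi_h(s,a)\le B^2 .
\]
So step 2 of \Sign{} is well defined. Acceptance and the weights depend only on the step-$h$ pairs $(s_i,a_i)$. Given these pairs, $X_i$ has mean $c_h(s_i,a_i)$ and $s_i'\sim P_h(\cdot\mid s_i,a_i)$. For $h<H$, differentiating $-\lambda\log\frac1A\sum_{a'}e^{-uQ_{h+1}(s',a')/\lambda}$ in $u$ gives
\[
V_{h+1}(s')=\int_0^1\sum_{a'}\pi_{h+1}^u(a'\mid s')Q_{h+1}(s',a')\,du .
\]
By the induction hypothesis, the mean of \Sign{} is therefore
\[
\sum_i\frac{\omega_i}{B}\cdot\frac{(c_h+P_hV_{h+1})(s_i,a_i)}{1+R_{h+1}}=\frac1{R_h}\sum_i\omega_iQ_h(s_i,a_i)=\frac{Q_h(s,a)}{R_h},
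\]
because $Q_h$ is linear in the features. The same computation holds for $h=H$, where $R_{H+1}=0$. Finally, by Poisson thinning, \Act{} accepts a proposal $a$ with probability $\exp(-u(R_h+Q_h(s,a))/\lambda)$.
\end{proof}

In particular $\pi^c\ge\underline\pi$ for every such $c$. We now extend $(O_t)$ independently to fictitious episodes $t\le0$.

\begin{lem}\label{lem:memory}
For each top-level call with $J=j$, there is a random variable $\tau$ with $\PP(\tau\ge k)\le Ce^{-\kappa k}$ such that the call reads no episode before $j-\tau$. It depends only on Poisson draws and on the times and trajectories of probes. Consequently, for every linear cost $c$ with values in $[0,1]$,
\begin{equation}\label{eq:memory}
\sup_{h,s}\|\tilde\pi_{j,h}(\cdot\mid s)-\pi_h^c(\cdot\mid s)\|_1\le Ce^{-\kappa j}+C\sum_{k=0}^{j-1}e^{-\kappa k}\|\tilde c_{j-k}-c\|_* .
\end{equation}
\end{lem}
\begin{proof}
Draw the Poisson variables of all potential calls in advance. A call of \Act{} stops at its first zero draw at the latest. So it runs at most $\Sigma$ tests, where $\Sigma$ is the sum of the draws before the first zero. We have
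\[
\EE x^\Sigma=\frac{\PP(n=0)}{1-\EE[x^n\mathbf 1_{n>0}]}<\infty
\]
for some $x>1$. A call of \Sign{} at step $h$ causes at most $1+\Sigma$ calls of \Sign{} at step $h+1$. The total number of calls of \Sign{} is thus at most the size $M$ of a branching process with $H$ generations. Its generating function is built from finitely many products and compositions of generating functions that are finite near $1$. Hence $M$ has an exponential moment.

Split the stream into consecutive groups of $m$ probes. Call a group \emph{good} if $\hat\Lambda\succeq\frac\sigma2I$ at every step. Since $\EE\|\hat\Lambda-\EE\hat\Lambda\|_F^2\le1/m$, groups are independently good with probability at least $1-4H/(m\sigma^2)\ge1/2$. A good group is always accepted, so nothing beyond the $M$-th good group is read. Let $j-\tau$ be the index of that group's oldest episode. Then $\tau$ is bounded by a sum of $M$ i.i.d.\ variables that have an exponential moment and are independent of $M$. This gives the tail bound.

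For \eqref{eq:memory}, couple the call with one on the infinite stream in which every bit has mean $c$. By Lemma \ref{lem:exact}, the latter has law $\pi_h^c(\cdot\mid s)$. The two calls agree unless $\tau\ge j$, or a bit differs in some episode $j-k$ with $k\le\tau$. The uniform variables that generate the bits are independent of $\tau$ and of the probe trajectories. A union bound finishes the proof.
\end{proof}

The next proposition allows an error $\xi$ in the costs, for later use with finite populations. Put $\Gamma_t=\prod_{i=1}^{t-1}(1-\eta_i/8)$.

\begin{prop}\label{prop:robust}
There is $\bar\eta>0$ with the following property. Suppose $\eta_t\le\bar\eta$ for $t\ge t_0$. Let $\rho_t$ be the law of play against deterministic costs $\tilde c_t^\alpha$, and assume $\sup_\alpha\|\tilde c_t^\alpha-c^\alpha(\rho_t)\|_*\le\xi$ for $t\le T$. Then $\sqrt{G(\rho_T)}+\Delta(\rho_T)\le C'(\Gamma_T+\xi)$, where $C'$ may also depend on $t_0$.
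\end{prop}
\begin{proof}
Write $G_t=G(\rho_t)$ and $c_t=c(\rho_t)$. Let $e_t=\sup_{\alpha,h,s}\|\tilde\pi^\alpha_{t,h}(\cdot\mid s)-\pi_h^{c_t^\alpha}(\cdot\mid s)\|_1$. Both $G_t$ and $e_t$ are bounded by constants. Coupling step by step gives $\|y_t-b(c_t)\|\le He_t$. Bounding relative entropy by $\chi^2$ at each state gives $g_{c_t}(y_t)\le\lambda He_t^2/\underline\pi$. By \eqref{eq:lip} and \eqref{eq:mix},
\[
\sup_\alpha\|c_{i+1}-c_i\|_*\le HL\eta_i\big(He_i+\sqrt{2G_i/\lambda}\big).
\]
Apply \eqref{eq:memory} with $c=c_t$ and telescope $c_t-c_{t-k}$. Together with Lemma \ref{lem:descent}, this gives a constant $C_1\ge1$ such that, for $t_0\le t\le T$ and $\bar\eta\le1/(8K^2)$,
\begin{align}
e_t&\le C_1(e^{-\kappa t}+\xi)+C_1\sum_{1\le i<t}e^{-\kappa(t-i)}\eta_i\big(e_i+\sqrt{G_i}\big),\label{eq:e}\\
G_{t+1}&\le(1-\eta_t/2)G_t+C_1\eta_te_t^2 .\label{eq:G}
\end{align}
Set $\vartheta=1/(2\sqrt{C_1})$ and $\bar\eta=\min\{1/(8K^2),\,\kappa\vartheta/(8C_1)\}$. Let $a_t=\Gamma_t+\xi$. Then $a_{t+1}\ge(1-\eta_t/8)a_t$, and so $a_i\le e^{\kappa(t-i)/2}a_t$ for $t_0\le i\le t$. In \eqref{eq:e}, the first term and the terms with $i<t_0$ add up to at most $C_2a_t$, where $C_2$ may depend on $t_0$.

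Choose $C_3\ge2C_2/\vartheta$ with $\sqrt{G_{t_0}}\le C_3a_{t_0}$. We show by induction that $\sqrt{G_t}\le C_3a_t$ and $e_t\le\vartheta C_3a_t$ for $t_0\le t\le T$. If these bounds hold before time $t$, then \eqref{eq:e} gives
\[
e_t\le C_2a_t+2C_1\bar\eta C_3a_t\sum_{k\ge1}e^{-\kappa k/2}\le\Big(\frac\vartheta2+\frac{4C_1\bar\eta}{\kappa}\Big)C_3a_t\le\vartheta C_3a_t .
\]
If they hold at time $t$, then \eqref{eq:G} gives $G_{t+1}\le(1-\eta_t/4)C_3^2a_t^2\le C_3^2a_{t+1}^2$. This closes the induction.

By Lemma \ref{lem:eq}, $\Delta(y_t)\le C_4a_t$ for some $C_4$. Hence $\Delta(\rho_{t+1})\le(1-\eta_t)\Delta(\rho_t)+C_4\eta_ta_t$. A second induction gives $\Delta(\rho_t)\le C_5a_t$ for a large enough $C_5\ge2C_4$. Times before $t_0$ are covered by enlarging the constant, since $\Gamma_t\ge(7/8)^{t}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The mean field dynamics have $\xi=0$, and $\Gamma_T^2\le\exp(-\frac14\sum_{t=1}^{T-1}\eta_t)$. This bounds $G$ and $\Delta^2$. Both $\pi_T$ and $\pi^*$ are at least $\underline\pi$. So $\mu_h^*\le\underline\pi^{-H}\mu_{T,h}$, and at each state
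\[
\KL(\pi^*\|\pi_T)\le\|\pi^*-\pi_T\|_1^2/\underline\pi\le2\KL(\pi_T\|\pi^*)/\underline\pi .
\]
Lemma \ref{lem:eq} now gives $D(\pi_T)\le CG(\rho_T)$.

It remains to prove the last claim in (b). Let $Y_j$ be the occupancy given $J=j$ and $O_1,\dots,O_j$. Then $\EE Y_j=y_j$, and $\bar\pi_T$ has occupancy $\sum_jw_{T,j}Y_j$. Fix $h$, and let $F_j$ be the density of $Y_{j,h}$ with respect to $\rho_h^*$. It lies in $[\underline\pi^H,\underline\pi^{-H}]$.

For $i<j$, resample $O_1,\dots,O_i$ to obtain a copy $F_j'$ of $F_j$ that is independent of $F_i$. Lemma \ref{lem:memory} gives $\EE\int|F_j-F_j'|\,d\rho_h^*\le Ce^{-\kappa(j-i)}$. Hence $|\int\mathrm{Cov}(F_i,F_j)\,d\rho_h^*|\le Ce^{-\kappa(j-i)}$. For $\bar F=\sum_jw_{T,j}F_j$, it follows that
\[
\EE\int(\bar F-1)^2\,d\rho_h^*\le C\sum_jw_{T,j}^2+C\Delta(\rho_T).
\]
Since $(j+1)^\gamma\le j^\gamma+1$, the weights $w_{T,j}$ are nondecreasing in $j$. So $\sum_jw_{T,j}^2\le\eta_{T-1}$. By the chain rule, the step-$h$ term of $D(\bar\pi_T)$ is at most $\KL(\rho_h^*\|\bar F\rho_h^*)\le\underline\pi^{-H}\int(\bar F-1)^2d\rho_h^*$. Summing over $h$ and integrating over labels gives $O(T^{-\gamma})$.
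\end{proof}

\section{Proof of Theorem \ref{thm:finite}}

\begin{proof}
Fix $T$. Collect the internal randomness of an agent, its transition noise and its cost uniforms in a seed $\varsigma$. Seeds are independent across agents. For a deterministic cost sequence $\mathbf c$, let $X_t(\mathbf c,\varsigma)$ be the agent's trajectory in episode $t$, and let $\rho_t(\mathbf c)$ be its occupancy. By induction on $t$, the actual trajectory is $X_t(\tilde{\mathbf c},\varsigma)$, where $\tilde c_t=c^\alpha(\hat\rho_t)$ are the realized costs of the agent's label.

With a constant step size, $t-J$ has a geometric tail. By Lemma \ref{lem:memory}, for $w=\lceil C\log(2NT/\delta)\rceil$ there is a set $\Omega_t$ of seeds, independent of $\mathbf c$, with two properties. Its probability is at least $1-\delta/(2|\mathcal I|NT)$. On it, $X_t$ depends on $\mathbf c$ only through the cost bits of probes in the last $w$ episodes.

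Fix $(\alpha,t,h,s,a)$ and consider the events
\[
\Omega_t\cap\{X_t(\mathbf c,\cdot)\text{ visits }(s,a)\text{ at step }h\},
\]
indexed by $\mathbf c$. At most $wHSA$ coordinates of $\mathbf c$ matter, and each is compared with at most one uniform variable per seed. These events therefore cut out at most $\mathcal N=(2N+1)^{wHSA}$ subsets of any $2N$ seeds. By the inequality of \citet{vc1971}, the probability that some empirical frequency deviates from its mean by more than $x$ is at most $4\mathcal Ne^{-Nx^2/8}$.

Take a union bound over $(\alpha,t,h,s,a)$ with $t\le T$, and require every seed to lie in every $\Omega_t$. With probability at least $1-\delta$,
\[
\max_{\alpha,\,t\le T}\|\hat\rho_t^\alpha-\rho_t^\alpha(\tilde{\mathbf c}^\alpha)\|\le\xi_0:=C\log(2NT/\delta)/\sqrt N .
\]
On this event, \eqref{eq:lip} shows that the realized cost sequences satisfy the hypothesis of Proposition \ref{prop:robust} with $\xi=HL\xi_0$. The proposition holds for every such sequence, so $\Delta(\hat\rho_T)\le C(\Gamma_T+\xi_0)$. Finally, replace $\delta$ by $\delta/(2T^2)$ and take a union bound over $T$.
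\end{proof}

\section{Proof of Theorem \ref{thm:poly}}\label{app:poly}

Here $\Pi$ denotes a polynomial in $(S,A,H,L,1/\lambda,1/p)$. It may change from line to line, and does not depend on $\zeta$, $\ell$ or $\varepsilon$. We ignore states that a label cannot reach. The index $k$ counts blocks.

\begin{lem}\label{lem:inexact}
For costs in $[0,1]$, we have $g_c(y)\le4H\sqrt{SA\|y-b(c)\|}$. Also $G(\rho)\le\Pi\Delta(\rho)^{1/2}$. If $\rho_{i+1}=(1-\eta)\rho_i+\eta y_i$ and $\sup_\alpha\|y_i-b(c(\rho_i))\|\le\delta\le1$ for all $i<k$, then
\[
\Delta(\rho_k)\le\Pi\big((1-\eta/4)^k\Delta(\rho_0)^{1/4}+\delta^{1/4}\big).
\]
\end{lem}
\begin{proof}
Up to a constant, the regularizer is $\lambda\sum_h(\sum\rho_h\log\rho_h-\sum\mu_h\log\mu_h)$. The first claim follows from $|x\log x-x'\log x'|\le\sqrt{|x-x'|}$ on $[0,1]$ and Cauchy--Schwarz. The second follows because $\|\rho-b(c(\rho))\|\le(1+K)\Delta(\rho)$.

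Lemma \ref{lem:descent} now gives $G(\rho_i)\le\Pi((1-\eta/2)^i\Delta(\rho_0)^{1/2}+\delta^{1/2})$. Lemma \ref{lem:eq} gives
\[
\Delta(\rho_{i+1})\le(1-\eta)\Delta(\rho_i)+\eta\big(\delta+K\sqrt{2G(\rho_i)/\lambda}\big).
\]
Unrolling this recursion proves the last claim.
\end{proof}

For a pilot, define $\hat c_h=\hat Q_h-P_h\hat V_{h+1}$, using the true transitions. Then $\hat\pi=\pi^{\hat c}$. In the correction stage, take $M=8SH^2\ell$ batches of length $\lceil8(n+1+\ell)/p\rceil$, where $n=\lceil2H^2\ell/(r\lambda)^2\rceil$ and $\ell$ is a positive integer. A block then has at most $\Pi\ell^2$ episodes.

\begin{lem}\label{lem:correct}
Fix the pilot. Each batch policy has mean occupancy $\rho^{\hat\pi}$. Suppose the mean cost throughout a block is $c$, with $|\hat c-c|\le\lambda r/2$ entrywise. Then the candidate $d^+$ satisfies
\[
\big\|\tfrac12\rho^{\hat\pi}+\tfrac12\EE\rho^{d^+}-b(c)\big\|\le\Pi e^{-\ell/2}.
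\]
\end{lem}
\begin{proof}
The shape of the recursion depends only on the degrees. Given the degrees, each batch policy consists of independent draws from the pilot. This proves the first claim.

\emph{Boundedness.} The coefficients of $\mathsf E$ and $\mathsf L$ are at most $1$ in absolute value. If $|X|\le x\le q$, then for either series $|F[X]|\le x/(1-q)$ and $\EE F[X]=F(\EE X)$. By backward induction, $\hat u$, $\hat v$ and $Y$ are all bounded by $rH(1-q)^{-2H}\le\frac43rH\le q$. The sum in \eqref{eq:Z} is bounded by $\frac83rSH^2=1/(12H)\le q$. So $|Z|\le1/4$, and $\frac12+2Z$ is always a probability.

\emph{The ideal procedure.} Suppose first that the number of batches is unlimited, and that each call at a reachable state gets $n+1$ visits. All calls made for a reachable term of \eqref{eq:Z} are at states reachable under their own batch policy, because $d'$ agrees with $d$ at earlier steps.

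Let $\varrho_h(s,a)$ be the mean of the clipped average at $(h,s,a)$, and put $c'=\hat c-\lambda\varrho$. The averaged terms have mean $(\hat c-c)/\lambda\in[-r/2,r/2]$ and lie in an interval of length $H/\lambda$. Hoeffding's inequality gives $|c'-c|\le2He^{-\ell}$. Hence $\|b(c')-b(c)\|\le\Pi e^{-\ell}$.

Let $Q',V'$ solve \eqref{eq:bellman} for $c'$. Set $u=(\hat Q-Q')/\lambda$ and $v=(\hat V-V')/\lambda$. Then
\begin{equation}\label{eq:uv}
u_h=\varrho_h+P_hv_{h+1},\qquad e^{v_h(s)}=\sum_a\hat\pi_h(a\mid s)e^{u_h(s,a)},\qquad \pi^{c'}_h=\hat\pi_he^{u_h-v_h}.
\end{equation}
By backward induction, $\hat u(d,h,s)$ has mean $u_h(s,d_h(s))$ and $\hat v(d,h,s)$ has mean $v_h(s)$. Therefore
\[
1+\EE[Z\mid d]=\prod_{(h,s)\text{ reachable under }d}\frac{\pi_h^{c'}(d_h(s)\mid s)}{\hat\pi_h(d_h(s)\mid s)} .
\]
The restriction of $d$ to its reachable states determines $\rho^d$. Given this restriction, the remaining actions are still independent pilot draws, so their likelihood ratios average to one. It follows that $\EE Z=0$ and $\EE[(1+Z)\rho^d]=b(c')$. Thus
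\[
\EE\rho^{d^+}=\EE\big[(\tfrac12+2Z)\rho^d\big]+\tfrac12\rho^{\hat\pi}=2b(c')-\rho^{\hat\pi}.
\]

\emph{Truncation.} Each call in \eqref{eq:Z} starts a branching process with at most $2H$ generations and geometric offspring on $\{1,2,\dots\}$. Composing generating functions shows that its last generation is geometric, with success probability at least $(1-q)^{2H}\ge3/4$. Generation sizes never decrease, so the number of batches it uses is at most $H$ times the size of that generation.

The outer degree in \eqref{eq:Z} exceeds $\ell$ with probability at most $8^{-\ell}$. A sum of $i=2SH\ell$ geometric variables as above exceeds $4i$ with probability at most $(3/16)^i$, by Markov's inequality applied to $2$ raised to the sum. So $M$ batches suffice except with probability $2e^{-\ell}$.

The state at which a call is evaluated depends only on its ancestors. If this state is reachable, each episode of the call's batch supplies a visit with probability at least $p/2$. By a Chernoff bound, the call lacks visits with probability at most $e^{-\ell}$. The actual and ideal procedures therefore agree except with probability $(M+2)e^{-\ell}\le\Pi e^{-\ell/2}$.
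\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
We will choose $\zeta$ first. We then take $\ell$ large enough that all terms $\Pi e^{-\ell/2}$ below are at most $\zeta/8$.

\emph{Cover.} Suppose all reachable states at step $h$ have been found, and let $s'$ be reachable at step $h+1$. Some $d^{h,s,a}$ reaches $s'$ with positive probability, hence with probability at least $p$. So all reachable states are found except with probability $SHe^{-\ell}$. In that case $d^{h,s,a}$ visits $(h,s,a)$ with probability at least $p$.

\emph{Pilot.} The law of play is constant within each block and follows \eqref{eq:template} across blocks. Take blocks of length $\Pi\ell/\zeta^3$, and build the empirical model from the first $\Pi\ell/\zeta^2$ visits to each triple. By the Chernoff and Hoeffding bounds, $\|\hat c-c(\rho_k)\|_*\le\lambda\zeta/4$ except with probability $\Pi e^{-\ell}$.

Exploration contributes at most $\zeta/2$ to $\|y_k-b(c(\rho_k))\|$. Estimation contributes at most $\zeta/4$, by Lemma \ref{lem:gap}(ii), and failures contribute at most $\zeta/4$. By Lemma \ref{lem:inexact}, $\Delta(\rho_k)\le\Pi\zeta^{1/4}$ after $\Pi\log(1/\zeta)$ blocks. So the final pilot satisfies
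\begin{equation}\label{eq:pilot}
\|\hat c-c^*\|_*\le\Pi\zeta^{1/4}
\end{equation}
except with probability $\Pi e^{-\ell}$.

\emph{Correction.} Restart the block index at $0$. By Lemma \ref{lem:correct}, every episode of block $k$ has law of play $\rho_k=\frac12\EE\rho^{\hat\pi}+\frac12\EE\rho^{\bar d}$. These laws follow \eqref{eq:template} with $y_k=\frac12\EE\rho^{\hat\pi}+\frac12\EE\rho^{d^+}$. By \eqref{eq:pilot}, $\Delta(\rho_0)\le\Pi\zeta^{1/4}$.

Suppose the errors in $y_0,\dots,y_{k-1}$ are at most $\zeta$. Lemma \ref{lem:inexact} gives $\Delta(\rho_k)\le\Pi\zeta^{1/16}$. So every pilot that satisfies \eqref{eq:pilot} has $\|\hat c-c(\rho_k)\|_*\le\Pi\zeta^{1/16}$. Fix an inverse-polynomial $\zeta\le1/2$ for which this bound and \eqref{eq:pilot} are at most $\lambda r/2$. Lemma \ref{lem:correct} then bounds the error in $y_k$ by $\Pi e^{-\ell/2}\le\zeta$. By induction this holds in every block, and hence
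\[
\Delta(\rho_k)\le\Pi\big((1-\eta/4)^k+e^{-\ell/8}\big)\qquad\text{for all }k .
\]

Lemma \ref{lem:inexact} bounds $G$ in terms of $\Delta$. To bound $D$, apply \eqref{eq:uv} with $c^*$ in place of $c'$. On the event \eqref{eq:pilot} this gives $|u|,|v|\le Hr/2$, so $\rho^{\hat\pi}\ge e^{-H^2r}\rho^*$. Hence $\rho_k\ge\rho^*/3$, and
\[
D(\pi_k)\le\int\sum_{h,s,a}\frac{(\rho^*_h-\rho_{k,h})^2}{\rho_{k,h}}\,d\nu\le2H\Delta(\rho_k).
\]
Take $\ell$ to be a large constant multiple of $\log(\Pi/\varepsilon)$. The total error is at most $\varepsilon$ from block $\Pi\ell$ on, that is, after $\Pi\ell^3$ episodes in total. The work in each block is polynomial in its length and in $S,A,H$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\begin{lem}\label{lem:circles}
If $F$ is entire and $|F(i\pi)|=1$, then $\max_{[-1,1]}|F|\cdot\max_{|\vartheta|\le25}|F(\vartheta)|\ge1$.
\end{lem}
\begin{proof}
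Let $M(R)=\max_{|w|=R}|F((w+w^{-1})/2)|$. The image of $|w|=1$ is $[-1,1]$. The image of $|w|=7$ is an ellipse that encloses $i\pi$, so $M(7)\ge1$. The image of $|w|=49$ lies in the disc of radius $25$. Hadamard's three-circles theorem gives $M(7)^2\le M(1)M(49)$.
\end{proof}

In the games below, costs are paid only at step $2$ and depend only on the state and the aggregate. Let $x$ and $y$ be the probabilities with which labels $1$ and $2$ choose action $1$ at step $1$. The aggregate gives mass $x/2$ to $(1,1)$ and $y/2$ to $(2,1)$. The state $(1,0)$ always has mean cost $1/2$, and $(2,0)$ always has cost $0$. By Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
D(\pi_t)\ge(x_t-x^*)^2+(y_t-y^*)^2 .
\end{equation}

\begin{proof}[Proof of (a)]
Give $(1,1)$ the mean cost $\frac12+\lambda\vartheta$, where $\vartheta\in[-1,1]$, and give $(2,1)$ the cost $0$. Then $x^*=1/(1+e^\vartheta)\ge1/4$. Draw the cost bits of $(1,1)$ for the first $t$ episodes in advance. Conditioning on them shows that $x_t$ equals
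\[
P_t(\vartheta)=\sum_{\beta\in\{-1,1\}^t}a_\beta\prod_{j=1}^t\big(\tfrac12+\beta_j\lambda\vartheta\big),
\]
where $a_\beta\in[0,1]$ does not depend on $\vartheta$. For complex $\vartheta$, Cauchy--Schwarz gives
\[
|P_t(\vartheta)|\le\big(|\tfrac12+\lambda\vartheta|+|\tfrac12-\lambda\vartheta|\big)^t\le(1+4\lambda^2|\vartheta|^2)^{t/2}.
\]
The entire function $F_t(\vartheta)=(1+e^\vartheta)P_t(\vartheta)-1$ has $F_t(i\pi)=-1$. On the disc of radius $25$ it is bounded by $e^{27+1250\lambda^2t}$. On $[-1,1]$ we have $|x_t-x^*|\ge|F_t|/4$. Lemma \ref{lem:circles} and \eqref{eq:pinsker} give the claim.
\end{proof}

\begin{proof}[Proof of (b)]
Put $\delta_t=\exp(-\frac12(t/\tau)^{1/k})$. By \eqref{eq:pinsker}, in every game of $\mathcal G$, both $|x_t-x^*|$ and $|y_t-y^*|$ are at most $\delta_t$ for $t\ge\tau$. Call a quantity \emph{polynomial} if it is at most $C_k\tau^{C_k}$ for a constant $C_k$ that depends only on $k$. Choose a polynomial integer $n\ge\tau$ with $\sum_{t>n}\delta_t\le1/8$.

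\emph{Step 1: label 1 serves as a clock.} Apply Lemma \ref{lem:circles} to $\prod_{t\le n}F_t$. As $\lambda\le1/4$, this product has modulus at least $e^{-106n^2}$ at some $\vartheta\in[-1,1]$. Fix this $\vartheta$. Each factor has modulus at most $e$, so each has modulus at least $e^{-107n^2}$. With $\epsilon=e^{-110n^2}$, we get
\[
|P_t(\vartheta)-x^*|\ge2\epsilon\qquad\text{for all }t\le n .
\]
Choose a polynomial integer $n'\ge n$ with $\delta_{n'}\le\epsilon$, and put $w=\epsilon/(n'+1)$. Some interval $(a,a+w)\subset(\epsilon,2\epsilon)$ contains none of the numbers $|P_t(\vartheta)-x^*|$, $t\le n'$.

Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals $0$ below $1/3$ and $1$ above $2/3$. Set
\[
\chi(x)=\chi_0\Big(\frac{|x-x^*|-a}{w}\Big),\qquad \Psi(x)=\int_{x^*}^x|\chi''(x')|\,dx' .
\]
Then $|\chi'|,|\Psi|\le C/w$ and $|\chi''|\le C/w^2$ for an absolute constant $C$. Define $\chi_t=\chi(P_t(\vartheta))$ for $t\le n'$, and $\chi_t=0$ for $t>n'$. Note that $\chi_t=1$ for $t\le n$.

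\emph{Step 2: a family of monotone games.} Let $\theta_0=c_0w^2/n'$ for a small absolute constant $c_0$. For $\theta\in[0,\theta_0]$, assign the mean costs
\[
(1,1):\ \tfrac12+\lambda\vartheta+\theta_0\Psi(x)-\theta\chi'(x)y,\qquad\qquad(2,1):\ \theta\chi(x).
\]
The Jacobian of this pair in $(x,y)$ has symmetric part $\mathrm{diag}(\theta_0|\chi''|-\theta\chi''y,\,0)\succeq0$. So the game is monotone. For small $c_0$, its costs are $1$-Lipschitz in the aggregate and lie in $[0,1]$. It therefore belongs to $\mathcal G$. Since $\chi$, $\chi'$ and $\Psi$ vanish at $x^*$, its equilibrium is $(x^*,1/2)$.

For small $c_0$, the cost of $(1,1)$ differs from $\frac12+\lambda\vartheta$ by at most $w/(4n')$. Coupling the cost bits gives $|x_t-P_t(\vartheta)|\le w/4$ for $t\le n'$. So $\chi(x_t)=\chi_t$ for these $t$. For $t>n'$, the assumed guarantee gives $|x_t-x^*|\le\epsilon$, so again $\chi(x_t)=\chi_t$. Thus $(2,1)$ has mean cost exactly $\theta\chi_t$ in episode $t$.

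\emph{Step 3: extrapolation.} For any $\theta\in[0,1]$, let $R(\theta)$ be the probability that a label-2 agent chooses action $1$ in episode $T$, when it faces the cost sequence $(\theta\chi_t)_t$. This is a polynomial in $\theta$ of degree at most $n'$. By Step 2, $|R-\frac12|\le\delta_T$ on $[0,\theta_0]$ for $T\ge\tau$. The extremal growth property of Chebyshev polynomials gives
\[
|R(1)-\tfrac12|\le(4/\theta_0)^{n'}\delta_T .
\]
Since $n'\log(4/\theta_0)$ is polynomial, some polynomial $T>n$ has $R(1)\ge1/4$.

\emph{Step 4: comparison with a bad action.} Consider the game of part (a), modified so that $(2,1)$ always costs $1$. Here $y^*\le e^{-1/\lambda}$. A label-2 agent has the same observations in this game as under the sequence $(\chi_t)_t$, until it first chooses action $1$ after episode $n$. So the probability that it does so by episode $T$ is the same in both cases. Hence
\[
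\frac14\le R(1)\le\sum_{t=n+1}^T\big(e^{-1/\lambda}+\delta_t\big)\le Te^{-1/\lambda}+\frac18 .
\]
We conclude that $C_k\tau^{C_k}\ge T\ge e^{1/\lambda}/8$, which proves the claim.
\end{proof}

\end{document}
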